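\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\Size}{\operatorname{Size}}
\newcommand{\Miss}{\operatorname{Miss}}

\title{\bf Matching the Best Conformal Majority Vote in Polynomial Time: Coverage $1-2\alpha$ Is Attainable, and Optimal if Sparse Noisy Parities Are Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Conformalized Super Learner merges $K$ conformal sets of level $1-\alpha$ by a weighted majority vote and guarantees coverage $1-2\alpha$. The factor two protects against arbitrary dependence among the learners, so one might expect labelled data to remove it while the weights are tuned for width. We determine when this can be done efficiently. For i.i.d.\ data, valid base sets at fixed levels and a size measure of total mass one, a single linear program gives a randomized set with any prescribed finite-sample coverage $1-\gamma$. Its expected size exceeds that of any aggregation rule by at most $(1-\gamma/\beta)_++O(\sqrt{\log K/n})$, where $\beta$ is the miscoverage of that rule under arbitrary dependence. Conversely, for every monotone weighted rule satisfying a mild regularity condition, the term $(1-\gamma/\beta)_+$ cannot be reduced in the worst case. This lower bound is unconditional for efficient statistical query algorithms, and holds for all polynomial-time algorithms if sparse noisy parities are hard. In the same sense, the threshold for the majority vote is exactly $\gamma=2\alpha$. Below it, no finite multiple of the optimal width can be guaranteed, even for absolute-residual intervals whose best vote almost always covers. Exhaustive search meets no such barrier. The merging constants of R\"uger, R\"uschendorf and Hommel, on finite grids of levels, are computational thresholds of the same kind.
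\end{abstract}

\section{Introduction}\label{sec:intro}

Few prediction problems are best served by a single model. The Super Learner (SL; \citealp{vdl}) therefore takes a library of $K$ learners and weights their point predictions. Its weights solve a convex program, and under suitable conditions it is asymptotically as accurate as the best weighted combination. Conformal prediction \citep{vgs} turns each learner into a prediction set with coverage $1-\alpha$. \citet{wu} join the two ideas in the Conformalized Super Learner (CSL), which retains a response value when learners holding more than half of the SL weight include it. They point out two costs: the general coverage guarantee is $1-2\alpha$, and the least-squares weights do not aim at small sets. This raises the question of whether prediction sets admit a full analogue of the SL. Is there an efficient method with nominal coverage whose sets are as small as those of the best valid weighted vote?

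Earlier work falls into two groups. The first makes no assumption on the dependence among the learners and pays a fixed correction. It goes back to the $p$-value merging rules of \citet{ruger}, \citet{rusch} and \citet{hommel}, with a general duality theory in \citet{vww} and randomized versions in \citet{gwr}. Majority votes of conformal sets were studied by \citet{cherubin} and \citet{gr}. The second group uses data to choose and calibrate the combination. \citet{yk} and \citet{lzb} compete with the best single learner, and \citet{xu} with the best Bonferroni intersection. A vote with given weights can also be recalibrated to the nominal level \citep{abb}. Statistically, then, the corrections of the first group look avoidable. Less is known about computation. \citet{rmy} prove that exact empirical optimization of linear prediction intervals is NP-hard. Such a result does not constrain methods that return sets of another form, and \citet{gao} show that this freedom can help considerably.

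In this work, we show that for efficient methods the corrections for arbitrary dependence are exactly the right ones. One linear program, which needs only unlabelled covariates, competes in size with all aggregation rules at once, each at the miscoverage it has under arbitrary dependence. For every monotone and regular weighted rule, no efficient method improves on this in the worst case, whatever the form of its sets and however many labelled observations it can read. The lower bound is unconditional in the statistical query model, and otherwise assumes that sparse noisy parities are hard. For the CSL, the width of the best vote is thus available at the existing guarantee $1-2\alpha$. Under the hardness assumption, no finite multiple of it can be guaranteed at any higher coverage.

Several ingredients are known. The upper bound combines a finite version of the duality of \citet{vww}, the random threshold of \citet{gr}, and a hinge relaxation as in \citet{rt}. The lower bound uses the voting polynomial for parity of \citet{abfr}. Noisy parities were used to obtain hardness for halfspaces by \citet{kkms}, and in combination with such polynomials by \citet{daniely}. Our main step is to place the hard problem on the boundary of the rule's exclusion region, under the least favourable dependence, while keeping every base set valid. This makes the two bounds meet.

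Section~\ref{sec:method} defines aggregation rules and the linear program. Section~\ref{sec:theory} states the bounds, and Section~\ref{sec:examples} evaluates them for classical rules. Section~\ref{sec:discussion} discusses their scope. The algorithm and the proofs are in the Appendix.

\section{Conformal Ensembles and Aggregation Rules}\label{sec:method}

\subsection{The library}

Let $(X,Y)\sim P$ take values in $\mathcal X\times\mathcal Y$. The size of a set is measured by a probability measure $\mu$ on $\mathcal Y$, such as normalized length for a bounded outcome. Fix levels $0<\alpha_1<\dots<\alpha_L<1$ and write $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_L)$. Each of $K\ge2$ learners supplies nested sets
\[
\cC_{k,1}(x)\supseteq\dots\supseteq\cC_{k,L}(x),
\]
where $\cC_{k,l}$ has nominal miscoverage $\alpha_l$. We condition throughout on the data used to build these sets. The CSL corresponds to $L=1$ and $\alpha_1=\alpha$.

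Let $u_{kl}(x,y)=\one\{y\notin\cC_{k,l}(x)\}$. The \emph{pattern} $u_k=(u_{k1},\dots,u_{kL})$ of learner $k$ belongs to the set $\mathcal V$ of non-decreasing vectors in $\{0,1\}^L$. These vectors are the vertices of the simplex $\mathbb F=\{F:0\le F_1\le\dots\le F_L\le1\}$. We write $u=(u_1,\dots,u_K)$.

\subsection{Prediction set aggregation}

An \emph{aggregation rule} is a function $\rho:\mathcal V^K\to[0,1]$, giving the probability that $y$ is excluded from the combined set. Its miscoverage and expected size are
\[
\Miss(\rho)=\E\,\rho\big(u(X,Y)\big),\qquad
\Size(\rho)=\E\int\big\{1-\rho\big(u(X,y)\big)\big\}\,\mu(dy).
\]
Its \emph{miscoverage under arbitrary dependence} is
\begin{equation}\label{eq:betarho}
\beta(\rho)=\max\big\{\E\rho(v):\ v\text{ is random in }\mathcal V^K,\ \E v_{kl}\le\alpha_l\text{ for all }k,l\big\}.
\end{equation}

A \emph{weighted rule} is specified by an exclusion region $\cR\subseteq\mathbb F$. For weights $w$ in the simplex $\Delta^{K-1}$, it is given by
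\[
\rho_w(u)=\one\Big\{\sum_{k=1}^Kw_ku_k\in\cR\Big\}.
\]
The weighted majority vote of the CSL has $L=1$ and $\cR=[1/2,1]$. With vectors compared coordinatewise, define
\begin{equation}\label{eq:betaR}
\beta(\cR)=\sup\big\{b\in[0,1]:\ bF\le\boldsymbol\alpha\text{ for some }F\in\operatorname{conv}\cR\big\}.
\end{equation}
If a random $F\in\mathbb F$ has $\E F\le\boldsymbol\alpha$, then $\Pr(F\in\cR)\,\E[F\mid F\in\cR]\le\boldsymbol\alpha$. Hence $\beta(\rho_w)\le\beta(\cR)$ for all $K$ and $w$. For the majority vote with $\alpha<1/2$, we have $\beta(\cR)=2\alpha$.

\subsection{Super Learning by linear programming}

Fix a target miscoverage $\gamma\in(0,1)$ and let $(X_i,Y_i)$, $i=1,\dots,2n$, be observations. We treat $\gamma$ as a budget to be spent on the base sets, and put
\[
\Lambda=\Big\{\lambda\ge0:\ \lambda_0+\sum_{k,l}\lambda_{kl}\alpha_l\le\gamma\Big\},\qquad
e_\lambda(u)=\lambda_0+\sum_{k,l}\lambda_{kl}u_{kl}.
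\]
The coefficients are chosen from the first $n$ covariates:
\begin{equation}\label{eq:LP}
\widehat\lambda\in\operatorname*{arg\,min}_{\lambda\in\Lambda}R_n(\lambda),\qquad
R_n(\lambda)=\frac1n\sum_{i=1}^n\int\big\{1-e_\lambda\big(u(X_i,y)\big)\big\}_+\,\mu(dy).
\end{equation}
If each base set is a union of at most $m$ intervals, then $u(X_i,\cdot)$ is constant on each of $O(KLm)$ pieces. In that case \eqref{eq:LP} is a linear program with $O(nKLm)$ variables and constraints.

Let $g(x,y)=\min\{1,e_{\widehat\lambda}(u(x,y))\}$. We apply split conformal prediction to the last $n$ observations with the score $g(x,y)/U$, where $U$ is uniform on $(0,1)$ and is drawn afresh for each observation. We call the resulting set $\widehat\cC$ the LP-CSL (Algorithm~\ref{alg:lp}).

\section{Coverage, size and running time}\label{sec:theory}

The results use the conditions below.

\begin{itemize}
\item[A0.] The observations and the test pair are independent draws from $P$.

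\item[A1.] \emph{(Validity of the base sets.)} For some $\delta\ge0$ and all $k,l$,
\[
\Pr\big(Y\notin\cC_{k,l}(X)\big)\le(1+\delta)\alpha_l .
\]

\item[A2.] \emph{(Monotone and regular rule.)} If $F\in\cR$ and $F\le F'\in\mathbb F$, then $F'\in\cR$. The region $\cR$ is non-empty and lies in the closure of its interior in $\mathbb R^L$, and $\beta(\cR)<1$.

\item[A3.] \emph{(Hardness of sparse noisy parities.)} For every $\eta\in(0,1/2)$ and $C>0$, there are arbitrarily large integers $r$ with the following property. Let $S$ be a uniformly random $r$-subset of $\{1,\dots,d\}$, and let $\chi_S(a)=\prod_{i\in S}a_i$. Let $a$ be uniform on $\{\pm1\}^d$, and let $\xi$ be an independent sign equal to $-1$ with probability $\eta$. Then every randomized algorithm running in time $d^{C\sqrt r}$ has vanishing advantage, as $d\to\infty$, in distinguishing independent copies of $(\xi\chi_S(a),a)$, with $S$ held fixed, from uniform vectors in $\{\pm1\}^{d+1}$.
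\end{itemize}

Condition A1 is a finite-sample form of the training-conditional validity used by \citet{wu}. Split conformal sets at fixed levels satisfy it with $\delta=O_p(\sqrt{\log K/n_{\rm cal}})$, by the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound. Condition A3 is unproved. It is weaker than the usual conjecture that the problem needs time $d^{\Omega(r)}$. For comparison, the algorithm of \citet{valiant} takes time about $d^{0.8r}$.

We begin with the guarantee for the linear program.

\begin{theorem}[Oracle inequality for the LP-CSL]\label{th:upper}
Let $\gamma\in(0,1)$ and
\[
\epsilon_n=\frac{2\gamma}{\alpha_1}\sqrt{\frac{2\log(KL+2)}{n}}+\frac{2}{\sqrt{\gamma n}}.
\]
\begin{enumerate}
\item[(a)] \textbf{Coverage.} For any library, if the observations and the test pair are exchangeable, then $\Pr(Y\in\widehat\cC(X))\ge1-\gamma$.
\item[(b)] \textbf{Size.} Under A0 and A1, for every aggregation rule $\rho$,
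\[
\E\,\mu\big(\widehat\cC(X)\big)\le\Size(\rho)+\Big(1-\frac{\gamma}{\beta(\rho)}\Big)_++\delta+\epsilon_n,
\]
where the second term is zero if $\beta(\rho)=0$.
\item[(c)] \textbf{Weighted rules.} Under A0 and A1, if $\gamma\ge\beta(\cR)$, then
\[
\E\,\mu\big(\widehat\cC(X)\big)\le\min_{w\in\Delta^{K-1}}\Size(\rho_w)+\delta+\epsilon_n .
\]
For the majority vote with $\alpha<1/2$, this applies with $\gamma=2\alpha$.
\end{enumerate}
\end{theorem}

The algorithm does not depend on $\rho$. At miscoverage $\gamma$, it competes simultaneously with every single set of level at most $\gamma$, every Bonferroni intersection of total level at most $\gamma$, and every majority vote of sets of level $\gamma/2$, provided that these levels are in the library.

The best weighted rule for a given $P$ may have miscoverage far below $\beta(\cR)$. We next show that efficient methods cannot exploit this. An \emph{ensemble of exponent $c$} is a randomized algorithm that receives a program for the library and independent draws from $P$, and decides whether $y\in\widehat\cC(x)$ within $K^c$ steps, training included. Real numbers are read digit by digit, and the set may have any form. A \emph{statistical query (SQ) ensemble of exponent $c$} \citep{kearns} has unlimited time. It sees $P$ only through $K^c$ adaptively chosen expectations of functions with values in $[-1,1]$, each reported with error at most $K^{-c}$. Its coverage and length are evaluated under the least favourable such errors.

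A \emph{problem sequence} specifies, for infinitely many $K$, a library of $K$ learners computable in polynomial time and a finite family $\cP_K$ of distributions with $Y\in[0,1]$. Given $\gamma$ and $c$, the sequence \emph{forces length $\ell$} if the following holds for every SQ ensemble of exponent $c$ and, under A3, for every ensemble of exponent $c$:
\begin{quote}
For all large $K$, if the coverage is at least $1-\gamma$ under every $P\in\cP_K$, then the expected length is at least $\ell$ under some $P\in\cP_K$.
\end{quote}

\begin{theorem}[Optimality of the linear program]\label{th:lower}
Let $\cR$ satisfy A2, and let $0<\gamma<\beta(\cR)$, $\varepsilon\in(0,1)$ and $c\ge1$. There are an integer $s$ and a problem sequence, with $\mathcal Y=[0,1]$ and $\mu$ equal to length, with the following properties.
\begin{enumerate}
\item[(a)] \textbf{Valid base sets.} Each base set is a union of a bounded number of intervals, and $\Pr(Y\notin\cC_{k,l}(X)\mid X)\le\alpha_l$ under every $P\in\cP_K$.
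\item[(b)] \textbf{A good rule exists.} For every $P\in\cP_K$, some $w$ with equal weights on $s$ learners has $\Miss(\rho_w)\le\varepsilon$ and $\Size(\rho_w)\le\varepsilon$.
\item[(c)] \textbf{Lower bound.} The sequence forces length $1-\gamma/\beta(\cR)-\varepsilon$, unconditionally for SQ ensembles and under A3 for all ensembles of exponent $c$.
\end{enumerate}
\end{theorem}

Under A3, Theorems~\ref{th:upper} and~\ref{th:lower} give the whole trade-off. Consider the excess size of a polynomial-time method with coverage $1-\gamma$ over the best rule $\rho_w$ with that coverage. In the worst case over large libraries of valid sets, the smallest achievable excess is exactly
\[
\Big(1-\frac{\gamma}{\beta(\cR)}\Big)_+ .
\]
For the majority vote at the nominal level $\gamma=\alpha$, this is half of the outcome range.

The base sets in Theorem~\ref{th:lower} are not intervals. The threshold persists, however, for the absolute-residual intervals used in most of the examples of \citet{wu}. If the benchmark is instead an interval around the stacked point prediction, no coverage level is tractable.

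\begin{theorem}[Lower bounds for prediction intervals]\label{th:intervals}
Let $\varepsilon\in(0,1)$ and $c\ge1$. In each case below, there are an integer $s$ and a problem sequence of point predictors $f_1,\dots,f_K$ with the stated properties. The lower bounds are unconditional for SQ ensembles and otherwise assume A3.
\begin{enumerate}
\item[(a)] \textbf{Majority vote.} Let $0<\gamma<2\alpha<1$. Under every $P\in\cP_K$, the intervals $[f_k-1,f_k+1]$ have miscoverage below $\alpha$. They all coincide with the absolute-residual split conformal intervals, with probability tending to one if $n_{\rm cal}/\log K\to\infty$. The equal-weight majority vote of some $s$ of them has miscoverage and expected length at most $\varepsilon$. The sequence forces length $2\alpha-\gamma-\varepsilon$.
\item[(b)] \textbf{Stacked prediction.} Let $0<\gamma<1$. Under every $P\in\cP_K$, the outcome is uniform on $[0,1]$, and some $w\in\Delta^{K-1}$ with at most $s$ non-zero entries satisfies
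\[
\Pr\Big(\Big|Y-\sum_kw_kf_k(X)\Big|\le\varepsilon\Big)\ge1-\varepsilon .
\]
The sequence forces length $1-\gamma-\varepsilon$.
\end{enumerate}
\end{theorem}

Since $\varepsilon$ is arbitrary, part~(a) excludes every finite width ratio once the required coverage exceeds $1-2\alpha$. In part~(b), efficient methods gain at most $\varepsilon$ over the fixed interval $[0,1-\gamma]$.

The last result shows that the obstruction is not statistical. It also shows that Theorem~\ref{th:lower}(a) and Theorem~\ref{th:intervals}(a) cannot be combined for votes without ties.

\begin{theorem}[Two cases without a barrier]\label{th:escape}
\leavevmode
\begin{enumerate}
\item[(a)] \textbf{Exhaustive search.} Assume A0. A method that examines at most $K^s$ sub-libraries has coverage at least $1-\gamma$ and expected size at most
\[
\Size(\rho_w)+\frac4\gamma\sqrt{\frac{s\log K}{n}}+\frac2{\sqrt{\gamma n}},
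\]
for every $w$ with equal weights on at most $s$ learners and $\Miss(\rho_w)\le\gamma$.
\item[(b)] \textbf{Conditionally valid intervals.} Let $L=1$ and $\alpha<1/2$. Suppose that the base sets at $x$ are compact intervals with conditional coverage at least $1-\alpha$, and that no subset of the weights sums to $1/2$. Then the majority vote at $x$ contains a base interval. In particular, the shortest base interval at $x$ is conditionally valid and no longer than the vote.
\end{enumerate}
\end{theorem}

By part~(a), a sample of order $\log K$ suffices for exhaustive search on the problems of Theorem~\ref{th:lower}, when $\varepsilon\le\gamma$. Part~(a) also shows that $s$ must grow with the exponent $c$ in that theorem.

\section{Examples: classical merging constants}\label{sec:examples}

Each region below is monotone and is a finite union of polytopes with non-empty interior. Hence A2 holds whenever $\beta(\cR)<1$, and $\beta(\cR)$ is then the threshold in Theorems~\ref{th:upper} and~\ref{th:lower}.

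\paragraph{Votes with a general threshold.} Let $L=1$ and $\cR=[t,1]$ with $\alpha<t<1$. Then $\beta(\cR)=\alpha/t$, the constant of \citet{ruger}.

\paragraph{Averages of $p$-values.} Let $\alpha_l=l/(L+1)$, so that $p_k=1-\sum_lu_{kl}/(L+1)$ is the conformal $p$-value rounded up to the grid. Exclude $y$ when $\sum_kw_kp_k\le t$, for a grid point $t\in[2/(L+1),1/2]$. The region $\cR=\{F:\sum_lF_l\ge(1-t)(L+1)\}$ is convex. Thus $\beta(\cR)$ is the largest $b$ with $\sum_l\min(1,\alpha_l/b)\ge(1-t)(L+1)$, namely $2t-1/(L+1)$. This is the discrete form of the factor two of \citet{rusch}.

\paragraph{A Simes-type rule.} Let $\alpha_l=\alpha l/(L+1)$, and exclude $y$ when $F_l\ge l/(L+1)$ for some $l$. Suppose that $\alpha H_L<1$, where $H_L=\sum_{l\le L}1/l$. Then $\beta(\cR)=\alpha H_L$, the constant of \citet{hommel}. For the lower bound, mix the vectors with coordinates $F^l_j=\one\{j\ge l\}\,l/(L+1)$, with probabilities proportional to $1/l$. For the upper bound, take $\kappa_j=(L+1)/\{j(j+1)\}$ for $j<L$ and $\kappa_L=(L+1)/L$. Then $\kappa^\top F\ge1$ on $\cR$, and $\kappa^\top\boldsymbol\alpha=\alpha H_L$.

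\section{Discussion}\label{sec:discussion}

Corrections for arbitrary dependence are usually read as the cost of not knowing the joint behaviour of the learners. Under A3, they are also the cost of optimizing the weights in polynomial time, even when that joint behaviour can be sampled freely. The LP-CSL attains this limit without using labels to choose its coefficients.

The lower bounds concern the worst case. Their libraries are large and artificial, and the best vote is decided by a narrow margin. They do not argue against searching over the weights of a small library, or against recalibrating a given vote. The upper bound uses a randomized set, a finite grid of levels and data that are independent of the library. It applies to full conformal base sets only when these satisfy A1.

Two questions remain open. The first is the exact running time needed to pass the threshold, as a function of the number $s$ of voters. The second is which assumptions on the learners, beyond those of Theorem~\ref{th:escape}(b), make the nominal level and the optimal width efficiently attainable together.

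\clearpage
\section*{Appendix}

\subsection*{Algorithm}

\begin{algorithm}[H]
\caption{Conformalized Super Learning by linear programming (LP-CSL)}\label{alg:lp}
\begin{algorithmic}[1]
\Require base sets $\cC_{k,l}$, levels $\alpha_l$, data $(X_i,Y_i)_{i=1}^{2n}$, new covariate $X$, target $\gamma$.
\State Solve \eqref{eq:LP} and set $g(x,y)=\min\{1,e_{\widehat\lambda}(u(x,y))\}$.
\State Draw independent uniform variables $U_{n+1},\dots,U_{2n},U$ on $(0,1)$.
\State Let $\widehat q$ be the $\lceil(1-\gamma)(n+1)\rceil$-th smallest of $g(X_i,Y_i)/U_i$, $n<i\le2n$, or $\infty$ if this rank exceeds $n$.
\State Return $\widehat\cC(X)=\{y:g(X,y)/U\le\widehat q\}$.
\end{algorithmic}
\end{algorithm}

\subsection*{Proof of Theorem~\ref{th:upper}}

We first bound the cost of the calibration step.

\begin{lemma}\label{lem:cal}
Assume A0. Let $g$ be a fixed function with values in $[0,1]$, and let $m=\max\{\gamma,\E g(X,Y)\}$. The set given by steps 2--4 of Algorithm~\ref{alg:lp} satisfies
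\[
\E\,\mu\big(\widehat\cC(X)\big)\le\E\int\{1-g(X,y)\}\,\mu(dy)+\Big(1-\frac\gamma m\Big)+\frac2{\sqrt{\gamma n}}.
\]
\end{lemma}

\begin{proof}
The bound is trivial if $\gamma n<1$. Otherwise $j=\lfloor\gamma(n+1)\rfloor$ lies in $\{1,\dots,n\}$, and $\widehat q$ is the $j$-th largest score. Let $V_i=mU_i/g(X_i,Y_i)\in(0,\infty]$, so that $1/\widehat q=V_{(j)}/m$. Given $\widehat q$ and $X$, the probability that $y\in\widehat\cC(X)$ is at most
\[
1-g(X,y)\min(1,1/\widehat q)\le1-g(X,y)+\Big(1-\frac\gamma m\Big)+\Big(1-\frac{V_{(j)}}\gamma\Big)_+ .
\]
We have $\Pr(V_i\le v)\le v\,\E g(X,Y)/m\le v$. Hence $V_{(j)}$ is stochastically at least as large as $B\sim\mathrm{Beta}(j,n+1-j)$. Since $0\le\gamma-\E B\le1/n$ and $\operatorname{Var}B\le\gamma/n$,
\[
\E\Big(1-\frac{V_{(j)}}\gamma\Big)_+\le\frac{\E(\gamma-B)_+}{\gamma}\le\frac1{\gamma n}+\frac1{\sqrt{\gamma n}}\le\frac2{\sqrt{\gamma n}}.
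\]
Integrating over $y$ completes the proof.
\end{proof}

\begin{itemize}
\item[(a)] Given the first $n$ observations, the $n$ calibration scores and the test score are exchangeable. The test score therefore exceeds $\widehat q$ with probability at most $\gamma$.

\item[(b)] Let $R(\lambda)=\E R_n(\lambda)$. Problem \eqref{eq:betarho} is a feasible and bounded finite linear program in the law of $v$. By strong duality, there are $\lambda_0\in\mathbb R$ and $\lambda_{kl}\ge0$ such that
\[
e_\lambda\ge\rho\ \text{ on }\mathcal V^K,\qquad\lambda_0+\sum_{k,l}\lambda_{kl}\alpha_l=\beta(\rho).
\]
Evaluating at $u=0$ gives $\lambda_0\ge0$. Let $t=\min\{1,\gamma/\beta(\rho)\}$. Then $t\lambda\in\Lambda$ and $(1-te_\lambda)_+\le1-t\rho\le(1-\rho)+(1-t)$. Hence
\begin{equation}\label{eq:approx}
\min_\Lambda R\le\Size(\rho)+\big(1-\gamma/\beta(\rho)\big)_+ .
\end{equation}

Since $\widehat\lambda$ minimizes $R_n$, we have $\E R(\widehat\lambda)\le\min_\Lambda R+\E\sup_\Lambda(R-R_n)$. To bound the last term, move the supremum inside the integral and fix $y$. The functions $x\mapsto e_\lambda(u(x,y))$, $\lambda\in\Lambda$, form the convex hull of the $KL+2$ functions $0$, $\gamma$ and $(\gamma/\alpha_l)u_{kl}(\cdot,y)$, all bounded by $\gamma/\alpha_1$. The map $e\mapsto(1-e)_+$ is $1$-Lipschitz. Symmetrization, contraction and Massart's finite class lemma \citep[Chapter 26]{ssbd} give
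\begin{equation}\label{eq:est}
\E\sup_\Lambda(R-R_n)\le\frac{2\gamma}{\alpha_1}\sqrt{\frac{2\log(KL+2)}n}.
\end{equation}

Finally, condition on the first $n$ observations. By A1, $\E g(X,Y)\le(1+\delta)\gamma$, so $1-\gamma/m\le\delta$. Lemma~\ref{lem:cal} bounds the conditional expected size by $R(\widehat\lambda)+\delta+2/\sqrt{\gamma n}$. Combining this with \eqref{eq:approx} and \eqref{eq:est} proves the claim.

\item[(c)] Apply (b) to $\rho_w$ and use $\beta(\rho_w)\le\beta(\cR)\le\gamma$. \qed
\end{itemize}

\subsection*{A hidden cell}

The three lower bounds share one construction. Fix $\eta\in(0,1/2)$, a power of two $M$ and an integer $r$. Divide $(0,1]$ into the cells $I_j=((j-1)/M,j/M]$. For an $r$-subset $S$ of $\{1,\dots,d\}$, let $Q_S$ be the law of the pair $(Z,W)$ generated as follows.

Draw $J$ uniformly from $\{1,\dots,M\}$ and $W$ uniformly from $I_J$. Put $\sigma_j=1$ if $j=J$ and $\sigma_j=-1$ otherwise. Let $Z=(z_1,\dots,z_M)$, where
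\[
z_j=(z_{j0},a_j),\qquad z_{j0}=\sigma_j\,\xi_j\,\chi_S(a_j),
\]
and the $(\xi_j,a_j)$ are independent copies of the pair in A3, independent of $(J,W)$.

A \emph{signed monomial} is plus or minus a product of distinct coordinates of $z\in\{\pm1\}^{d+1}$, the empty product included. Let $\mathcal M_D$ be the set of signed monomials of degree at most $D$, so that $|\mathcal M_D|\le2(d+2)^D$.

\begin{lemma}\label{lem:poly}
There are $D\le C_\eta\sqrt r$ and $s_0$, neither depending on $d$ or $S$, and polynomials $p_S,q_S$ of degree at most $D$, with the following properties. The polynomial $p_S$ is a sum of $s_0$ elements of $\mathcal M_D$, with repetitions allowed, and takes odd integer values. For each $j$, conditionally on $J$,
\[
\operatorname{sign}p_S(z_j)=q_S(z_j)=\sigma_j\quad\text{with probability at least }1-2\eta .
\]
\end{lemma}

\begin{proof}
Let $h$ be the number of $i\in S$ with $a_i=-1$. Then $2h=r-\sum_{i\in S}a_i$ and $\chi_S(a)=(-1)^h$. Put $\tau=\sqrt{r\log(2/\eta)/2}$ and $D=\lceil2\tau\rceil+3$, and let $h_0$ be the largest even integer not exceeding $r/2-\tau$. By Hoeffding's inequality, $h\in H:=\{h_0,\dots,h_0+D-1\}$ with probability at least $1-\eta$. Define
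\[
p_S(z)=z_0\prod_{i=0}^{D-2}(2h_0+2i+1-2h).
\]
Every factor is odd. For $h\in H$, exactly $h-h_0$ factors in the product are negative, so $p_S(z)$ has the sign of $z_0\chi_S(a)$. After reduction by $a_i^2=1$, the coefficients of $p_S$ are integers. Let $s_0$ be the sum of their absolute values, which by symmetry does not depend on $S$ or $d$.

Let $q_S$ be $z_0$ times the polynomial of degree $D-1$ in $h$ that interpolates $(-1)^h$ on $H$. The claim holds whenever $\xi_j=1$ and $h(a_j)\in H$.
\end{proof}

For a procedure that has access to $Q_S$ and returns sets $\widehat\cC(z)$, define
\[
\mathrm{Adv}=\Pr\big(W\in\widehat\cC(Z)\big)-\E\big|\widehat\cC(Z)\cap[0,1]\big| .
\]
Here $S$ is uniformly random, $(Z,W)$ is a fresh draw from $Q_S$, and $|\cdot|$ denotes length.

\begin{lemma}\label{lem:hard}
Let $C>0$, $r>9C^2$ and $T=d^{C\sqrt r}$. Then $\mathrm{Adv}\to0$ as $d\to\infty$ in each of the following cases.
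\begin{enumerate}
\item[(i)] The procedure makes at most $T$ statistical queries, and these receive suitable answers with errors at most $1/T$.
\item[(ii)] The procedure runs in time $T$, and $r$ has the property in A3 for $\eta$ and $C+3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q_0$ be the law under which $Z$ and $W$ are independent and uniform.

(i) We use the orthogonality argument of \citet{blum}. The density of $Q_S$ with respect to $Q_0$ is
\[
\mathcal L_S=\prod_{j=1}^M\big\{1+(1-2\eta)\sigma_jz_{j0}\chi_S(a_j)\big\}.
\]
Under $Q_0$ we have $\E\mathcal L_S\mathcal L_{S'}=1$ for $S\ne S'$, and $\E\mathcal L_S^2\le2^M$. The functions $\mathcal L_S-1$ are thus orthogonal. By Bessel's inequality, a function with values in $[-1,1]$ has expectations under $Q_S$ and $Q_0$ that differ by more than $1/T$ for at most $2^MT^2$ sets $S$.

Answer each query with its expectation under $Q_0$ if this is within $1/T$ of the truth, and exactly otherwise. Fix the internal randomness of the procedure, and consider the run in which every answer is the expectation under $Q_0$. To its queries add the function $\one\{W\in\widehat\cC(Z)\}-|\widehat\cC(Z)\cap[0,1]|$, which has mean zero under $Q_0$. For all but $2^MT^2(T+1)$ sets $S$, the actual run coincides with this one and the added function has mean at most $1/T$ in absolute value. Therefore
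\[
|\mathrm{Adv}|\le\frac1T+\frac{2^MT^2(T+1)}{\binom dr},
\]
which tends to zero because $3C\sqrt r<r$.

(ii) Given $M$ samples from the problem in A3, draw $(J,W)$ and multiply the first coordinate of the $j$-th sample by $\sigma_j$. This yields a draw from $Q_S$ in the parity case and from $Q_0$ in the uniform case. Train the procedure on such draws, and take one more draw $(Z,W)$ and an independent $W'$ uniform on $[0,1]$. The digits of the real variables are generated when they are read.

Output $\one\{W\in\widehat\cC(Z)\}$ or $\one\{W'\notin\widehat\cC(Z)\}$, each with probability $1/2$. The output has mean $(1+\mathrm{Adv})/2$ in the parity case and $1/2$ in the uniform case. For large $d$ the running time is at most $d^{(C+3)\sqrt r}$, so $\mathrm{Adv}\to0$.
\end{proof}

\paragraph{Choice of constants.} In each proof below, $\eta$ and $M$ are chosen first. The library does not depend on $S$, and it has $K=A|\mathcal M_D|$ learners, where $A$ does not depend on $d$. The family is $\cP_K=\{P_S\}$, where a draw from $P_S$ is a fixed randomized function of a draw from $Q_S$. A query to $P_S$ is therefore a query to $Q_S$.

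For large $d$, writing down the library and simulating an ensemble of exponent $c$ takes time at most $K^{c+c_0}$, with $c_0$ an absolute constant. Put $C=(c+c_0)C_\eta+1$, which does not depend on $r$. For every fixed $r$ we then have $K^{c+c_0}\le d^{C\sqrt r}$ for large $d$. We fix $r>9C^2$, chosen as in Lemma~\ref{lem:hard}(ii) if A3 holds. Lemma~\ref{lem:hard} then applies to all the ensembles under consideration.

\subsection*{Proof of Theorem~\ref{th:lower}}

Take $\eta=\varepsilon/4$ and $M\ge2/\varepsilon$. Choose a dyadic rational $b\in(0,\beta(\cR))$ with $\gamma/b<\gamma/\beta(\cR)+\varepsilon/2$.

\paragraph{The least favourable dependence.} By \eqref{eq:betaR}, some convex combination $F$ of points of $\cR$ has $bF<\boldsymbol\alpha$ in every coordinate. By A2 we may perturb these points into the interior of $\cR$. This gives finitely many interior points $F^i$ and probabilities $\pi_i$, all dyadic, such that
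\begin{equation}\label{eq:budget}
b\sum_i\pi_iF^i\le\boldsymbol\alpha .
\end{equation}
Let $\theta_i=\inf\{\theta\ge0:\theta F^i\in\cR\}$. We have $\theta_i<1$ because $F^i$ is interior. We also have $\theta_i>0$, since otherwise $\cR$ would contain a point below $\boldsymbol\alpha$ and $\beta(\cR)$ would equal one. In particular $0\notin\cR$. By monotonicity,
\begin{equation}\label{eq:ray}
\theta F^i\notin\cR\ \text{ for }0\le\theta<\theta_i,\qquad\theta F^i\in\cR\ \text{ for }\theta_i<\theta\le1 .
\end{equation}
Choose dyadic $0<\theta_i^+<\theta_i^-<1$ that are nearly symmetric about $\theta_i$, in the sense that
\begin{equation}\label{eq:mid}
\Big|\frac{\theta_i^++\theta_i^-}2-\theta_i\Big|<\frac{\theta_i^--\theta_i^+}{2s_0}.
\end{equation}
The points $\theta_i^\pm F^i$ have dyadic barycentric coordinates in $\mathbb F$. For a common power of two $N$, there are therefore patterns $v^{i,\pm}_0,\dots,v^{i,\pm}_{N-1}\in\mathcal V$ with
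\begin{equation}\label{eq:lists}
\frac1N\sum_{\nu=0}^{N-1}v^{i,\pm}_\nu=\theta_i^\pm F^i .
\end{equation}

\paragraph{The problem.} Draw $(Z,W)\sim Q_S$ and set $X=Z$. Independently, set $Y=W$ with probability $b$ and $Y=0$ otherwise. This defines $P_S$.

Divide each cell $I_j$ into intervals $I_{j,i,t}$ of length $\pi_i/(MN)$, where $t\in\{0,\dots,N-1\}$. For every $m\in\mathcal M_D$, the library contains $s_0$ copies of a group of $N$ learners indexed by $\nu$. Learner $(m,\nu)$ has pattern $0$ at $y=0$, and pattern
\[
v^{\,i,\,m(z_j)}_{(\nu+t)\bmod N}\qquad\text{at }y\in I_{j,i,t}.
\]
Since the patterns lie in $\mathcal V$, this defines nested sets.

\begin{itemize}
\item[(a)] The number of intervals $I_{j,i,t}$ does not depend on $d$. Given $Z$ and $J$, the variable $W$ is uniform on $I_J$. Averaging over $t$ and using \eqref{eq:lists}, the conditional mean of the pattern of learner $(m,\nu)$ at $(X,Y)$ is
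\[
b\sum_i\pi_i\,\theta_i^{m(z_J)}F^i .
\]
By \eqref{eq:budget}, this is at most $\boldsymbol\alpha$.

\item[(b)] Take one group for each of the $s_0$ monomials of $p_S$, using distinct copies for repeated monomials. Give equal weights to these $s=s_0N$ learners. Averaging over $\nu$ and using \eqref{eq:lists}, we obtain for $y\in I_{j,i,t}$
\[
\sum_kw_ku_k(X,y)=\Big\{\frac{\theta_i^++\theta_i^-}2-\frac{\theta_i^--\theta_i^+}{2s_0}\,p_S(z_j)\Big\}F^i .
\]
Since $|p_S|\ge1$, \eqref{eq:mid} shows that the factor in braces is below $\theta_i$ if $p_S(z_j)>0$ and above $\theta_i$ otherwise. By \eqref{eq:ray}, the combined set consists of the point $0$ and the cells with $p_S(z_j)>0$. Lemma~\ref{lem:poly} gives $\Miss(\rho_w)\le2\eta\le\varepsilon$ and $\Size(\rho_w)\le1/M+2\eta\le\varepsilon$.

\item[(c)] Suppose that an ensemble has coverage at least $1-\gamma$ under every $P_S$. Averaging over $S$,
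\[
1-\gamma\le1-b+b\Pr\big(W\in\widehat\cC(Z)\big)=1-b+b\big\{\E|\widehat\cC(X)|+\mathrm{Adv}\big\}.
\]
By Lemma~\ref{lem:hard}, the expected length averaged over $S$ is at least $1-\gamma/b-o(1)$. For large $d$ this exceeds $1-\gamma/\beta(\cR)-\varepsilon$, so the bound holds for some $S$. \qed
\end{itemize}

\subsection*{Proof of Theorem~\ref{th:intervals}}

\begin{itemize}
\item[(a)] Take $\eta=\varepsilon/4$ and $M\ge2/\varepsilon$. Since $2\alpha/(M+1)<\varepsilon/2$, there is a positive dyadic $b$ with
\[
2\alpha-\varepsilon/2<b<\frac{2\alpha}{1+1/M}.
\]
Draw $(Z,W)\sim Q_S$ and, independently, $G\sim\mathrm{Bernoulli}(b)$ and a fair coin $t$. Put $X=(G,t,Z)$ and $Y=GW$.

For each $m\in\mathcal M_D$ and each cell $j$, the library contains $s_0$ copies of a pair of learners. One member predicts $y_--1$ and the other $y_++1$, and the coin $t$ decides which. Their intervals are $[y_--2,y_-]$ and $[y_+,y_++2]$, where
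\[
(y_-,y_+)=\begin{cases}
(0,0)&\text{if }G=0,\\
\big(j/M,\,(j-1)/M\big)&\text{if }G=1\text{ and }m(z_j)=1,\\
\big((j-1)/M,\,j/M\big)&\text{if }G=1\text{ and }m(z_j)=-1.
\end{cases}
\]
When $G=0$, both residuals equal one. When $G=1$, apart from the cell endpoints, the number of members that cover $y\in[0,1]$ is
\begin{equation}\label{eq:pair}
1+m(z_j)\one\{y\in I_j\}.
\end{equation}
At most one member covers any $y\notin[0,1]$.

By \eqref{eq:pair} and the fair coin, each of the events $|Y-f_k(X)|>1$ and $|Y-f_k(X)|<1$ has probability at most $b(1+1/M)/2$. This constant is less than both $\alpha$ and $1-\alpha$. The intervals are therefore valid. By Hoeffding's inequality and a union bound, all $K$ conformal quantiles of the residuals equal one with probability tending to one, if $n_{\rm cal}/\log K\to\infty$.

For each cell, take one pair for each of the $s_0$ monomials of $p_S$. This gives $s=2Ms_0$ learners. If $G=0$, their majority vote is $\{0\}$. If $G=1$, a point in the interior of $I_j$ is covered by $s/2+p_S(z_j)$ of them, and a point outside $[0,1]$ by at most $s/2$. Up to endpoints, the vote is then the union of the cells with $p_S(z_j)>0$. By Lemma~\ref{lem:poly}, its miscoverage and its expected length are at most $1/M+2\eta\le\varepsilon$.

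Finally, apply Lemma~\ref{lem:hard} to the sets that an ensemble returns at $X=(1,t,Z)$. Averaging over $S$,
\[
\E|\widehat\cC(X)|\ge b\Pr\big(Y\in\widehat\cC(X)\mid G=1\big)-o(1)\ge(1-\gamma)-(1-b)-o(1).
\]
For large $d$ this exceeds $2\alpha-\gamma-\varepsilon$.

\item[(b)] Take $M\ge1/\varepsilon$ and $\eta=\varepsilon/(2M)$, and let $(X,Y)=(Z,W)\sim Q_S$. Define
\[
f_S(Z)=\sum_{j=1}^M\frac jM\cdot\frac{1+q_S(z_j)}2 .
\]
By Lemma~\ref{lem:poly}, with probability at least $1-2M\eta=1-\varepsilon$ we have $f_S(Z)=J/M$, and then $|Y-f_S(X)|\le1/M\le\varepsilon$.

Let $s$ be the number of non-zero coefficients of $f_S$, and let $B$ be the sum of their absolute values. Neither depends on $S$ or $d$. Take as learners the functions $B\,m(z_j)$ for $m\in\mathcal M_D$ and $j\le M$. Then $f_S$ is a convex combination of $s$ learners. By Lemma~\ref{lem:hard}, an ensemble with coverage $1-\gamma$ has expected length at least $1-\gamma-o(1)$ on average over $S$. \qed
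\end{itemize}

\subsection*{Proof of Theorem~\ref{th:escape}}

\begin{itemize}
\item[(a)] There are at most $K^s$ vectors $w$ with equal weights on at most $s$ learners. Define
\[
O(w)=\Size(\rho_w)+\big(\Miss(\rho_w)/\gamma-1\big)_+,
\]
and let $\widehat w$ minimize the empirical version $O_n$ computed from the first $n$ observations. Both $\Size$ and $\Miss$ are means of variables in $[0,1]$. Hoeffding's maximal inequality thus gives
\[
\E\max_w|O_n(w)-O(w)|\le\Big(1+\frac1\gamma\Big)\sqrt{\frac{\log(2K^s)}{2n}}\le\frac2\gamma\sqrt{\frac{s\log K}n}.
\]
Hence $\E O(\widehat w)\le O(w)+(4/\gamma)\sqrt{s\log K/n}$ for every such $w$.

Apply steps 2--4 of Algorithm~\ref{alg:lp} with $g(x,y)=\rho_{\widehat w}(u(x,y))$. Coverage follows as in Theorem~\ref{th:upper}(a). Since $1-\gamma/m\le m/\gamma-1$, Lemma~\ref{lem:cal} bounds the expected size by $\E O(\widehat w)+2/\sqrt{\gamma n}$. It remains to note that $O(w)=\Size(\rho_w)$ when $\Miss(\rho_w)\le\gamma$.

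\item[(b)] Write the intervals as $[A_k,B_k]$. Each has conditional probability above $1/2$, so they intersect pairwise and therefore share a point $y_0$. Let $A$ and $B$ be weighted medians of the $A_k$ and of the $B_k$. As no subset of the weights sums to $1/2$, each of the sets
\[
\{k:A_k\le A\},\quad\{k:B_k\ge B\},\quad\{k:A_k\ge A\},\quad\{k:B_k\le B\}
\]
has weight above $1/2$. The learners in the first set cover $[A,y_0]$ and those in the second cover $[y_0,B]$, so the vote contains $[A,B]$. The last two sets have a common element $k$, for which $[A_k,B_k]\subseteq[A,B]$. \qed
\end{itemize}

\end{document}
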